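# An infinite-depth perspective: Undecidability of recursive relative centrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative centrality (Mukherjee & Zhang, 2024) finds the cores of a graph by dividing the score of each vertex by the average score of itself and its higher-scoring neighbors. Its authors suggest applying this step recursively. We ask what ranking the recursion approaches as its depth grows.

The scores behave simply. Every positive score converges to 1 geometrically, and the vertices with score exactly 1 grow to a *limit core*. The ranking does not. On 20-NN embeddings of the concentric Gaussian mixture model, with high probability linearly many pairs of points change order forever. Our main result is that the recursion can simulate any computation. For every sufficiently large fixed $k$, membership in the limit core of a $k$-NN embedding is equivalent to the halting problem, and deciding whether one point eventually stays above another is $\Sigma_2$-complete. In particular, no computable recursion depth suffices to find the limit core.

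## 1 Introduction

Many methods for ranking the vertices of a graph repeat a local update until the scores stop moving. For PageRank this is justified: the scores converge geometrically, and vertices with different limits are eventually ordered by those limits. For nonlinear updates, much less is known about what further iterations do to the ranking.

We study this issue for *relative centrality*, which Mukherjee and Zhang [MZ24] introduced for graphs in which each community has its own core. Their algorithm N-Rank normalizes an initial centrality score against higher-scoring neighbors, so that a dense core does not push a sparser one out of the top of the ranking. Their meta-algorithm feeds the output back as input any number of times. One extra round gives RN-Rank, which is generally their most balanced method on single-cell data. They expect further rounds to improve balance for a while, possibly at some cost in core prioritization.

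This suggests a question that, to our knowledge, has not been asked.

> *What does the recursion eventually select, and how deep must one go to see it?*

### 1.1 Contributions

1. We observe that the scores always converge and that the top of the ranking has a limit, the *limit core*.
2. We show that the full ranking typically has no limit in the mixture model of [MZ24].
3. We prove that the limit core and the eventual order of two points are both uncomputable, and we determine their exact complexity.

We discuss these in turn and then describe related work.

**1. The limit core.** A vertex that is not outscored by any neighbor receives the score 1 and keeps it. The set of such vertices can only grow, so it is eventually constant. Every other positive score tends to 1 without reaching it (Fact 2.2).

**2. Rankings that never settle.** The update is discontinuous. A vertex that falls just behind a neighbor gets a larger boost than that neighbor and may jump over it. Two vertices can leapfrog in this way forever, and a large random sample contains linearly many such pairs (Theorem 2.3).

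**3. Undecidability.** We use leapfrogging pairs to drive a computer (Theorem 3.1). The graph is the unweighted $k$-NN embedding of a set of binary vectors, and the initial scores are those of [MZ24]. The dataset is the only thing we design.

**Comparison with existing work.** The guarantees in [MZ24] concern one round in a block model. The follow-up [MBZ25] analyzes a different normalization, based on ascending random walks. Convergence has been studied for the nonlinear fitness–complexity ranking and its relatives [PZP14, DB26], and [PZP14] observes changes of order after thousands of iterations. We know of no earlier undecidability result for a centrality algorithm proposed for practical use.

Piecewise-affine maps and recurrent neural networks can simulate Turing machines [KCG94, SS95]. The closest work is Chazelle's on influence systems [Cha12]. He shows that finely tuned averaging systems are Turing-complete, and that converging agents can have chaotic symbolic dynamics. These simulations choose the update maps or weights and store the tape in the digits of a number. Here the graph is static, all vertices follow one prescribed rule, and each arithmetic operation that we build has an error of a constant factor. Henzinger and Raskin [HR00] showed that undecidability can survive imprecision in hybrid automata, and our registers resemble the stopwatches of that literature. Realizing digraphs as $k$-NN graphs is studied in [SSX25]. We need only an elementary sufficient condition, for which we claim no novelty.

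## 2 Recursive relative centrality

Let $G$ be a finite directed graph without loops. In the $k$-NN embedding of a dataset, each point has an edge to each of its $k$ nearest other points. Let $F^{(t)}(v)$ be the number of walks of length $t$ that end at $v$, so $F^{(1)}$ is the in-degree.

**Definition 2.1 (The recursion, after [MZ24]).** Put $H_0=F^{(t)}$. Let $S_v$ consist of $v$ and its out-neighbors $u$ with $H_q(u)>H_q(v)$, and set
$$H_{q+1}(v)=\frac{H_q(v)}{\operatorname{average}_{u\in S_v}H_q(u)},$$
with value 1 when $S_v=\{v\}$. For $q\ge1$ let $\mathsf{Top}_q=\{v:H_q(v)=1\}$. The *limit core* is $\mathsf{Top}_\infty=\bigcup_{q\ge1}\mathsf{Top}_q$.

Thus $H_1$ is N-Rank, $H_2$ is RN-Rank, and $H_{q+1}$ is Meta-Rank$(t,1,q)$. The pseudocode in the appendix of [MZ24] prints the reciprocal ratio. We follow their Algorithm 1 and their text.

For a positive score, write $z_q(v)=1/H_q(v)-1$. A smaller $z$ means a higher rank.

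**Fact 2.2 (The scores converge).** *Suppose all out-degrees are at most $k$, and let $q\ge1$. Then $\mathsf{Top}_q\subseteq\mathsf{Top}_{q+1}$, zero scores remain zero, and positive scores satisfy $0\le z_{q+1}(v)\le\frac{k}{k+1}z_q(v)$.*

Next consider the concentric GMM of [MZ24] with their choices of dimension 20 and $k=20$. It draws $n/4$ independent points from each of four fixed isotropic Gaussians.

**Theorem 2.3 (The ranking does not converge).** *Run the recursion with $t=1$ on the 20-NN embedding of this sample. With probability $1-e^{-\Omega(n)}$ there are $\Omega(n)$ disjoint pairs of points with the following property. The two points never tie, and after round 50 their order is never the same in three consecutive rounds.*

Both statements are proved in Appendix A.

## 3 Computation in the $k$-NN embeddings of vector datasets

One might still hope to compute the limit core, or to tell which pairs eventually settle. Neither is possible.

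**Theorem 3.1 (The limit is undecidable).** *There is a constant $k_0$ such that the following holds for every $k\ge k_0$, with $t$ equal either to any fixed positive integer or to $\lceil\log n\rceil$. The input is a set of $n$ binary vectors whose $k$-NN embedding is uniquely determined, together with points $u,v$ of the set.*

*i) Deciding whether $v\in\mathsf{Top}_\infty$ is $\Sigma_1$-complete, that is, equivalent to the halting problem.*

*ii) Deciding whether $H_q(u)>H_q(v)$ for all large $q$ is $\Sigma_2$-complete. It is therefore undecidable even with an oracle for the halting problem.*

This covers both choices of $t$ used in [MZ24]. Each round is an exact computation with rational numbers, so part i) has the following consequence.

**Corollary 3.2 (No stopping rule).** *For such $k$ and $t$, no algorithm computes from the dataset a depth $q$ with $\mathsf{Top}_q=\mathsf{Top}_\infty$. In particular, the required depth has no computable bound in terms of $n$.*

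### 3.1 High-level explanation via falling particles

We view $-\log z_q(v)$, measured in a moving frame, as the *height* of a particle. The recursion then has two effects.

i) A neighbor slightly above $v$ pulls $v$ up. The pull decays exponentially with distance.

ii) A neighbor far above $v$ makes $v$ sink slowly. This effect does not decay with distance.

A neighbor below $v$ has no effect at all. So a particle can stay exactly still for any length of time, and its depth can store a number.

Two particles that pull each other leapfrog upward at high speed. We let such a pair fall separately, meet, and climb back. This *yo-yo* can reach any depth, and we use it to read, reset and increase the stored numbers.

These operations are accurate only up to constant factors. However, squaring a number with a constant-factor error doubles its logarithm with a bounded error. The number of squarings is therefore remembered exactly, and it serves as a counter. The full proof is in Appendix B.

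## 4 Conclusion

The recursion has geometrically convergent scores, but its eventual ranking can encode any computation. Our results concern exact arithmetic and unbounded depth, so they do not conflict with the good performance of one or two rounds. We leave three questions.

1. Our $k_0$ is enormous and the dimension grows with the input. Is the limit core computable for $k=20$, or in a fixed dimension?
2. The constant in Theorem 2.3 is tiny. What fraction of neighboring pairs actually fails to settle?
3. Our construction relies on the discontinuity of the update at ties. Is there a continuous form of relative centrality whose ranking always converges?

## References

- [Cha12] B. Chazelle. The dynamics of influence systems. FOCS 2012; arXiv:1204.3946.
- [DB26] N. Deniskin, M. Benzi. Convergence and acceleration of a nonlinear fixed-point iteration for computing the Fitness Centrality of general graphs. arXiv:2608.28634.
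- [HR00] T. Henzinger, J.-F. Raskin. Robust undecidability of timed and hybrid systems. HSCC 2000.
- [KCG94] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.
- [MBZ25] C. S. Mukherjee, J. Bae, J. Zhang. CoreSPECT: Enhancing clustering algorithms via an interplay of density and geometry. arXiv:2507.08243.
- [Min67] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
- [MZ24] C. S. Mukherjee, J. Zhang. A multi-core periphery perspective: Ranking via relative centrality. arXiv:2406.04487.
- [PZP14] E. Pugliese, A. Zaccaria, L. Pietronero. On the convergence of the Fitness-Complexity algorithm. arXiv:1410.0249.
- [Soa87] R. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
- [SS95] H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.
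- [SSX25] T. Schibler, S. Suri, J. Xue. Embedding graphs as Euclidean kNN-graphs. arXiv:2504.06503.

## A Convergence of scores and oscillation of ranks

### A.1 Proof of Fact 2.2

After one round all scores lie in $[0,1]$, so a score of 1 persists. Positive scores stay positive. A vertex with score 0 has a positive out-neighbor and therefore stays at 0.

Suppose $H(v)>0$ and $v$ has $m$ higher out-neighbors. Summing over these neighbors, the next value of $z_v$ is
$$z_v'=\frac1{m+1}\sum_u\frac{H(u)-H(v)}{H(v)}=z_v\,\frac{m-\sum_u\rho_{vu}}{m+1},\qquad \rho_{vu}=\frac{z_u}{z_v}\cdot\frac{1+z_v}{1+z_u}\in[0,1).\tag{1}$$
Since $m\le k$, the claim follows. ∎

The update is invariant under scaling all scores. So (1) also applies in round 0 on any set with no outgoing edges, once we divide by the largest score in that set.

### A.2 Proof of Theorem 2.3

**A pattern of 78 points.** A Hamming ball of radius 4 in $\{\pm1\}^{19}$ has 5036 elements, and $2^{19}/5036>57$. So we can greedily choose $c_1,\dots,c_{57}\in\{\pm1\}^{19}$ at pairwise Hamming distance at least 5.

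Let $\delta=0.01$. Take 21 *central* points: 19 at the origin, $u=\delta e_1$, and $v=-\delta e_1$. Add 57 *satellites* $(\pm\delta,c_i/\sqrt{19})$, of which 19 have the minus sign.

Satellites are at distance at least $\sqrt{20/19}>1.02$ from each other and less than $1.001$ from the central points. Hence the central points form a clique with no outgoing edges. Each satellite points to all central points except the farther of $u$ and $v$. The in-degrees are 77 at the origin, 58 at $u$ and 39 at $v$.

**Its dynamics.** After dividing by 77, the 19 points at the origin have score 1 forever, and initially $z_u=19/58$ and $z_v=38/39$. If $x<y$ are the current values of $z_u,z_v$ in increasing order, then (1) gives
$$x'=\frac{19x}{20},\qquad y'=\frac1{21}\Big(19y+\frac{y-x}{1+x}\Big).$$

To exclude ties, work with rationals whose denominators are prime to 19. Initially $x\equiv y\equiv0\pmod{19}$ and $x\not\equiv y\pmod{19^2}$. These conditions persist, because modulo $19^2$ we have $x'\equiv0$ and $y'\equiv(y-x)/21$.

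For $r=y/x$ and $r'=y'/x'$ we have
$$\frac{20}{21}<r'\le r-\frac{20-r}{399}.$$
Initially $r<3$, so $r$ drops by more than $1/24$ per round and the order changes within 48 rounds. After any change, the ratio of the larger value to the smaller is below $21/20$. The next change therefore comes within two rounds.

**Copies in the sample.** Choose a finite 1-net of the sphere of radius 10 and add 21 points at each net point. Suppose the ball of radius 11 contains no further points. Any point $p$ with $|p|\ge9.9$ then has at least 20 other points within distance $|p|-8$, so it has no edge to a central point. The central clique and its in-degrees are unchanged. This remains true if each point of the pattern moves by at most some small $\eta>0$.

Scale the pattern by $n^{-1/20}$ and pack $\Theta(n)$ disjoint copies of its enclosing ball into the unit ball, where all four densities are bounded above and below. The pattern requires a fixed number of cells of volume $\Theta(1/n)$ to hold prescribed numbers of points, and the rest of a ball of volume $\Theta(1/n)$ to be empty. So each ball contains the pattern with probability bounded below. Moving one sample point changes the number of such balls by at most 2. McDiarmid's bounded differences inequality completes the proof. ∎

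## B Proof of Theorem 3.1

### B.1 From networks to datasets

A *network* is a finite set of *particles* with rational initial scores in $(0,1)$ and nonnegative integers $a_v$ and $w_{vu}$ for $u\ne v$. It evolves by Definition 2.1 as if $v$ had $a_v$ out-neighbors of constant score 1 and $w_{vu}$ out-neighbors with the score of $u$.

We say that $v$ *watches* $u$ with multiplicity $w_{vu}$ if $w_{vu}>0$. The network is *admissible* if particles that watch each other do so with equal multiplicities, and the one-way watching relation is acyclic.

**Lemma B.1 (Realization).** *Given an admissible network, an integer $k\ge\max_v(a_v+\sum_uw_{vu})$, and $t$ as in Theorem 3.1, one can compute a set of binary vectors with a uniquely determined $k$-NN embedding such that each particle is represented by a point with the same score in every round $q\ge1$.*

*Proof.* **The main graph.** Take a clique of $k+1$ *peaks*, and $k$ *pads* that each point to $k$ peaks. Replace each particle $v$ by copies $(v,i)$ for $i\in\mathbb Z_k$. Add the edge $(v,i)\to(u,j)$ when $(i+j)\bmod k<w_{vu}$. Each copy of $v$ also points to $a_v$ peaks, and to enough pads to have out-degree $k$.

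Suppose that, up to a common factor, the peaks start at 1, the copies start at the scores of their particles, and the pads start at a smaller positive rational score. The peaks stay at 1. The $z$-value of a pad is multiplied by exactly $k/(k+1)$ in each round, so by (1) no pad ever outscores a copy. Hence the copies follow the network.

**The initial scores.** Add a separate $(k+1)$-clique, the *dump*. Every vertex added below sends its unused out-edges to the dump.

For each vertex $x$ of the main graph and each $0\le j<t$, add layers $L_1,\dots,L_{t-1}$, of which $j$ have size $k$ and the others have size 1. Put $L_t=\{x\}$, and let each vertex of $L_i$ point to all of $L_{i+1}$. A new vertex that points to all of $L_1$ increases $F^{(t)}(x)$ by exactly $k^j$, and changes $F^{(t)}$ nowhere else in the main graph.

Before such vertices are added there are $O(t^2)$ vertices, so $F^{(t)}=O(t^2k^t)$. Here the constants depend on $k$ and the network. Choose an integer $M=O(t^2k^t)$ such that $M$ times each desired score is an integer at least as large as the current value. Writing each difference as a sum of powers $k^j$ with $j<t$, we reach all the desired values with $O(t^2)$ new vertices.

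Further vertices that point only to the dump increase $n$ as much as we like. So by taking $t$ large we can also arrange $t=\lceil\log n\rceil$.

**The vectors.** The one-way edges of the resulting graph are acyclic. Number the vertices by $\pi(v)\in\{1,\dots,n\}$ so that $\pi$ increases along these edges. Let $g_{uv}$ be $n$ for a mutual edge, $\min(\pi(u),\pi(v))$ for a one-way edge, and 0 otherwise. Then $u\to v$ if and only if $g_{uv}\ge\pi(u)$.

For each pair $\{u,v\}$, create $g_{uv}$ coordinates that equal 1 only at $u$ and $v$. Add private coordinates so that all vectors have the same number $L$ of ones. The squared distances are $2L-2g_{uv}$. So the $k$ out-neighbors of each vertex are strictly closer to it than all other vertices. ∎

### B.2 Heights and velocities

We will build a network from a fixed program and a large integer $N$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and are uniform in the round and in the program's input. At the end we fix one sufficiently large $N$.

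The *height* of a particle is
$$y_v(q)=-\log z_q(v)-q\log(1+1/N)-y_0 .$$
We will prescribe the initial heights, and then take $y_0$ so large that all $z$-values start, and hence remain, below $1/N$. If $u$ is strictly above $v$, then $\rho_{vu}=(1+O(1/N))e^{-(y_u-y_v)}$.

One *unit of time* is $N$ rounds. The *velocity* of a particle in a round is $N$ times its change of height. By (1), it equals
$$N\log\Big(1+\frac1m\Big)-N\log\Big(1+\frac1N\Big)-N\log\Big(1-\frac1m\sum_{u\text{ above }v}w_{vu}\rho_{vu}\Big),\tag{2}$$
where $m=a_v+\sum_{u\text{ above }v}w_{vu}$.

Suppose $a_v=jN$ for a constant $j$, and the particles above $v$ have total multiplicity $O(1)$. Then the velocity is
$$-\Big(1-\frac1j\Big)+\sum_{u\text{ above }v}\frac{w_{vu}}{j}\,e^{-(y_u-y_v)}+o(1).\tag{3}$$
We call $1-1/j$ the *drift* and $w_{vu}/j$ the *pull*, and we usually specify particles by these numbers. A *post* has $a_v=N$ and watches nothing. Its height is exactly constant.

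**Fact B.2 (Support).** *Suppose $v$ and $f$ have bounded velocities, and $v$ watches $f$ with a pull that exceeds, by a positive constant, the drift of $v$ plus the largest upward velocity of $f$. If $v$ starts above $f$ or within $O(1/N)$ of it, then $v$ is never more than $O(1/N)$ below $f$. If also $v$ falls faster than $f$ by a constant whenever it is not below $f$, then it comes within $O(1/N)$ of $f$ and stays there.*

*Proof.* The gap changes by $O(1/N)$ per round. By (3), $v$ gains on $f$ whenever it is slightly below $f$. Under the last hypothesis it loses height relative to $f$ in all other rounds. ∎

In the second case we say that $v$ *sits on* $f$.

### B.3 Neurons and gates

A *neuron at level $\ell$* has drift $1/2$ and watches a post at height $\ell$ with pull 1. It is *at rest* when it sits on this post. It also watches some particles of bounded velocity, its *triggers*, each with multiplicity $2N(E-1)$, where $E=\lceil e^{50}\rceil$.

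Suppose one trigger rises past a resting neuron. In the first round in which the trigger is above, the gap is $O(1/N)$, so $1-\rho=O(1/N)$. The factor in (1) is then $(2N+O(1))/(2NE+O(1))$. Hence the neuron *fires*: it jumps up by $\log E+o(1)$ in a single round. It then falls at speed $1/2+o(1)$ until it is at rest again.

We call this jump 50, since the rounding error is far below the slack in our estimates. A *long* neuron uses $E=\lceil e^{100}\rceil$ and jumps by 100.

A *gate* $Q$ has a *source* neuron at some level $\ell$, a *control* particle, and a *floor* $f\in[\ell+1,\ell+40]$. It has drift $0.9$. It watches a post at height $f$ with pull 1, and watches the source and the control with pull $0.8$ each. It is a trigger of one or more *target* neurons at level $f+0.05$.

After the source fires, the gate's *window* is the period of about 8 time units in which the source falls from $f+3.5$ to $f-0.5$.

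**Lemma B.3 (Gates).** *While the source is at rest, $Q$ sits on its post. Suppose the source fires once while the targets are at rest. Then $Q$ stays below $f+4$ and is back on its post within 50 units of the start of the window. It fires each target at most once, and only during the window. Moreover:*

*i) If the control stays in $[f+0.15,f+0.3]$ during the window, all targets fire.*

*ii) If the control stays outside $[f-1,f+4]$ during the window, no target fires.*

*Proof.* When $Q$ is not below its post, it can rise only if the source and the control are both above it and within distance 3. Otherwise its velocity is at most $-0.9+0.8+0.8e^{-3}+o(1)<0$. This proves the first claim and ii). It also shows that $Q$ stays on its post until the window starts and never reaches $f+4$.

From the last unit of the window onward, the source is below $Q$, so $Q$ falls to its post at speed at least $0.09$. This takes less than 40 units. A fired target needs more than 90 units to fall back to $f+4$, so it cannot fire twice.

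For i), the source spends $0.4-o(1)$ units in $[f+0.1,f+0.3]$. During this time, as long as $Q$ is below $f+0.06$, its velocity is at least $-0.9+1.6e^{-0.3}-o(1)>0.25$. So $Q$ passes the targets. ∎

A *relay* is a gate whose control is a post at $f+0.2$. It always passes the signal on. A chain of relays can carry a signal upward by any distance of at least 2.

### B.4 Yo-yos

A *yo-yo at level $\ell$* has four particles.

- The *dock* $S$ is a neuron at level $\ell$.
- The *runner* $v$ has drift $3/4$. It watches $S$ with pull $\lceil e^{25}\rceil$ and $u$ with pull 30.
- The *weight* $u$ has drift $2/3$. It watches $v$ with pull 40.
- The *output* is a neuron at level $\ell-25$ whose trigger is $u$.

Both multiplicities between $u$ and $v$ equal 120. Such a yo-yo is called *free*. In a *reader*, the weight also watches one further particle, its *marker*, with pull 60.

The yo-yo is *docked* when $S$ is at rest, $v$ sits on $S$, and $u$ is below $\ell-10$. Since $40e^{-10}<0.002$, the weight then falls at a speed in $[0.66,0.67]$, unless it has landed on a marker. To *throw* the yo-yo is to fire its dock.

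**Lemma B.4 (A round trip).** *Throw a docked yo-yo whose output is at rest and whose weight is at distance $D\ge200$ below $\ell$. For a reader, assume that the weight sits on a marker that stays still.*

*i) The runner falls at a speed in $[0.74,0.76]$ until it meets the weight. For a free yo-yo this takes at least $10D$ units, during which the weight does not exceed its initial height. For a reader it takes between $D$ and $1.4D$ units.*

*ii) The runner then returns to the dock, an event we call the* capture. *In any period of length $s$ between the meeting and the capture, the weight gains at least $4s-1$ in height.*

*iii) The highest point of the weight lies in $[\ell-24,\ell-15]$, and after the capture the yo-yo is docked.*

*iv) The output fires exactly once, less than one unit before the capture.*

*In particular, a reader is captured between $D$ and $2D$ units after the throw.*

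*Proof.* **The fall.** After the jump of $S$, its contribution to the velocity of $v$ is about $e^{-25}$. So $v$ falls faster than $S$, and this contribution stays negligible. The gap between $v$ and $u$ closes at rate at least $0.08$, so they meet.

In the free case the rate is at most $0.09$ while the gap exceeds 10, and this stage lasts at least $(D-10)/0.09\ge10D$. During it $u$ falls. Afterwards $u$ is below $v$, which has already fallen by more than $D$.

In a reader, $u$ sits on the marker while the gap exceeds 10. So the fall takes between $(D-10)/0.76$ and $D/0.74+o(1)$ units. While the gap closes from 3 to 0, the velocity of $u$ is at least $40e^{-3}-2/3-o(1)>1$. Thus the meeting occurs a positive constant distance above the marker.

In both cases $S$ is at rest by the time of the meeting.

**The rise.** While $v$ is below $\ell-23$, the dock contributes less than 8 to its velocity. The lower of $u$ and $v$ therefore gains on the upper, and they stay within $O(1/N)$ of each other. The sum of their velocities is at least 28 when they are not exactly tied, and at least $-1.5$ when they are.

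We claim that they cannot be tied in three consecutive rounds. Otherwise their velocities agree in each of the first two. In a tied round $u$ watches nothing above it, so its velocity is one fixed number, $-2/3+o(1)$. By (2), the velocity of $v$ in a tied round is a strictly increasing function of $\rho_{vS}$. Since $S$ falls at speed at most $1/2+o(1)$, the gap $y_S-y_v$ grows by at least $1/(7N)$ in the first round. Meanwhile $\log\frac{1+z_v}{1+z_S}$ changes by $O(N^{-2})$. So $\rho_{vS}$ strictly decreases, and $v$ has different velocities in the two rounds. This is a contradiction.

Over any three rounds, the midpoint of the pair thus has average velocity at least $25/6>4$. In particular, a reader's marker stays below the pair and has no effect.

**The capture.** Once $x=y_v-\ell+25$ reaches 2, the velocity of $v$ is at least $0.85e^x$ until it reaches $S$. This takes at most $e^{-2}/0.85+o(1)<0.2$ units. In that time $u$, which starts at $\ell-23+o(1)$, rises by less than 8 and falls by less than $0.14$. By Fact B.2, $v$ then sits on $S$. This proves ii) and iii).

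The weight passes $\ell-25$ at most $0.5+0.2+o(1)$ units before the capture, and fires the output. It is below $\ell-26$ again within 20 units. The output needs more than 70 units to fall to $\ell-15$. This proves iv). ∎

### B.5 Inexact registers

A *marker* is a particle with $a_v=N$ that watches only weights of free yo-yos. When all these weights are below it, the marker is exactly still. Let $\Gamma=10N$. A marker at height $-D$, where $D\ge\Gamma$, is a *register* with value $\log(D/\Gamma)$. We use the same letter for a register and its value.

We implement three instructions. Each occurrence of an instruction in the program has its own yo-yos, neurons and gates. An instruction starts when its entry neuron fires, and it signals its result by firing an exit neuron.

We assume for now that every instruction starts in a *ready* state. This means that the yo-yos of all instructions are docked, their neurons and gates are on their posts, all weights watched by a marker are below it, and all reader weights sit on their markers.

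In the instructions below, a marker's velocity always lies in $[-2/N,51]$. By Fact B.2, the weights of idle readers therefore continue to sit on it.

**Lemma B.5 (Instructions).** *The following instructions can be implemented. Each fires exactly one exit neuron, once, and changes no other register.*

*i) $\mathsf{reset}(A)$ gives $A$ a value in $[0,1]$.*

*ii) $\mathsf{inc}(A)$ increases $A$ by an amount in $[\frac1{2N},\frac3N]$.*

*iii) $\mathsf{test}(A\ge B)$ leaves $A$ and $B$ unchanged and answers yes or no. The answer is correct whenever $|A-B|>2$.*

*If the markers involved start at depth at most $D$, the state is ready again within $4D+300$ units after the exit fires.*

*Proof.* **i)** Use a free yo-yo at level $-\Gamma$, with its dock as entry and its output as exit. The marker watches its weight with multiplicity 50.

The weight's velocity is at most 40. By Fact B.2 the marker is never more than $O(1/N)$ below it. The marker moves only when it is below the weight, and then it moves up by $O(1/N)$. By Lemma B.4 iii), its final depth lies in $[\Gamma,\Gamma+25]$.

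**ii)** Use a free yo-yo at level 0 in the same way, but now with multiplicity 1. When the weight is at distance $g$ above the marker, (2) gives the marker the velocity
$$(1+o(1))e^{-g}-(1+o(1))/N .$$

We first bound the effect of the first term. Until the capture, $s$ units after the weight first passes the marker, we have $g\ge(4s-1)-1.1s$. After the capture, $g$ decreases at rate at least $0.65$ until the weight is below the marker for good. Integrating $e^{-g}$, the first term lifts the marker by at most 3 in total.

If the initial depth is $D$, the weight is above the marker for between $D$ and $2D$ units, since it rises at average speed at least 4 and falls at a speed in $[0.66,0.67]$. The new depth $D'$ thus satisfies
$$D+0.9D/N-3\le D'\le D+3D/N .$$
Since $D\ge10N$, the lower bound is at least $D(1+0.6/N)$. Taking logarithms proves ii).

**iii)** Use two readers at level 0, one for each marker. Markers do not watch readers, so the markers stay still. The entry is a neuron at level $-2$, and one relay from it throws both readers, at most about 8 units apart.

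Let $K$ be the output of the reader of $A$, which is at level $-25$. We add three gates.

| Gate | Source | Floor | Control | Target |
|---|---|---|---|---|
| 1 | $K$ | $-0.2$ | runner of $B$'s reader | long neuron YES at $-0.15$ |
| 2 | $K$ | $-10.05$ | post (a relay) | neuron $K'$ at $-10$ |
| 3 | $K'$ | $-0.35$ | YES | neuron NO at $-0.3$ |

Measured from the firing of $K$, the three windows lie in $[43,52]$, $[63,72]$ and $[136,154]$. If YES fires, it stays above height 4 until after time 230, so NO does not fire. If YES does not fire, it rests $0.2$ above the floor of gate 3, so NO fires. Hence exactly one of these two exits fires.

Let $D_A$ and $D_B$ be the depths of the markers. Measured from the throw of $B$'s reader, the first window lies in $[D_A,2D_A+61]$. The runner of that reader is below $-2$ during $[3,D_B]$, and sits on its dock from time $2D_B$ onward.

If YES fires, Lemma B.3 ii) forces $D_B\le2D_A+61\le3D_A$, so $B\le A+2$. If YES does not fire, Lemma B.3 i) forces $D_A\le2D_B$, so $A\le B+2$. This proves iii).

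After an exit fires, at most one reader trip is unfinished, and it takes at most $2D$ units. The weights then need at most $2D$ units to fall to or past their markers. Neurons and gates need at most 300 units. This gives the final claim. ∎

### B.6 Running a program

Consider a finite flowchart made of these instructions. We connect each exit to the next entry by a *wire*.

A *stage* of a wire is a relay that goes up by 2 to the dock of a new free yo-yo. The output of this yo-yo is 23 below the start of the stage. A wire has at least two stages, and enough of them to end at least 2 below its destination. A chain of relays then reaches the destination.

**Initial state.** Place the markers according to the desired register values. Start the clock at a time $\tau_0$ that is at least 100 times the largest marker depth. Put neurons and gates on their posts, runners on their docks, and reader weights on their markers. Put each free weight $\tau_0$ below its dock. Finally, raise the first entry neuron by 50, as if it had just fired. An accuracy of $1/N$ in these heights suffices, so we can compute suitable rational scores.

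**Lemma B.6 (Execution).** *This network is admissible and executes the flowchart.*

*Proof.* We use induction along the path of the signal. By Lemmas B.3–B.5, it suffices to check that every component has recovered before it is used, and that every instruction starts in a ready state.

We claim that a free yo-yo thrown at time $\tau$ has its weight at least $\tau/4$ below its dock. By Lemma B.4, its output then fires after time $3\tau$.

At its first throw the distance is at least $\tau_0+0.66(\tau-\tau_0)$, so the claim holds. Before any later throw, the signal has gone around a cycle of the flowchart. Since each wire has at least two stages, another free yo-yo was thrown at some time $\sigma$ after the last capture of this one. By induction $\tau\ge3\sigma$. So the weight has been falling for at least $2\tau/3$ units, which proves the claim.

Markers fall at speed at most $2/N$, so at time $\tau$ their depths are at most $\tau/100$. If an exit fires at time $\tau$, the state is therefore ready by time $2\tau$. The following wire delays the next instruction until after $3\tau$. Likewise, a neuron or gate inside a wire is reused only after a free round trip, which lasts far longer than 300 units. Hence the flowchart is executed.

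For admissibility, the only mutual pairs are a runner and its weight, and their multiplicities agree. A one-way path that reaches a weight can continue only from a reader weight to a marker and from there to a free weight, where it ends. So no one-way cycle contains a weight or a marker. Posts watch nothing.

All remaining relations point against the flow of the signal: from a target to its gate, from a gate to its source or control, or from a runner to its dock. Every cycle of that flow passes through the weight of a yo-yo in a wire. So these relations contain no cycle either. ∎

Apart from trigger multiplicities, which matter only in the round in which a neuron fires, the total multiplicity watched by any particle is bounded independently of $N$. This justifies the uniform use of (3), even though the lengths of the wires depend on $N$.

### B.7 Exact counters from inexact registers

**Squaring.** For a register $A\ge10$ and a scratch register $I$, consider the loop

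> $\mathsf{reset}(I)$; repeat { body; $\mathsf{inc}(I)$ } until $\mathsf{test}(I\ge A)$ answers yes.

If the body changes neither $A$ nor $I$, then by Lemma B.5 the number of iterations lies in
$$\big[N(A-3)/3,\ 2N(A+2)+1\big]\subseteq\big[NA/5,\ 3NA\big].$$
Now reset a register $B$ and nest two such loops, with different scratch registers, around $\mathsf{inc}(B)$. For $N\ge50$ the result satisfies $A^2\le B\le28NA^2$.

To *advance* a register $R$, square it into $B$ and then square $B$ back into $R$. With $c=\log(28N)$, the new value $R'$ satisfies
$$4\log R\le\log R'\le4\log R+3c.\tag{4}$$

**Counters.** Take three registers $R_0,R_1,R_2$, and put $\lambda_0=4c$ and $\lambda_1=\lambda_2=2c$. Say that $R_i$ has *index* $h_i$ if
$$4^{h_i}\lambda_i\le\log R_i\le4^{h_i}(\lambda_i+c)-c .$$
By (4), advancing a register increases its index by exactly one, whatever the errors are.

We store counter $i\in\{1,2\}$ as $h_i-h_0\ge0$. To increment it, advance $R_i$. To decrement it when it is positive, advance the other two registers. To test it for zero, note that:

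- if $h_i=h_0$, then $\log R_i<3c\,4^{h_0}$ and $\log R_0\ge4c\,4^{h_0}$;
- if $h_i>h_0$, then $\log R_i\ge8c\,4^{h_0}$ and $\log R_0<5c\,4^{h_0}$.

In both cases $|R_i-R_0|>2$. So $\mathsf{test}(R_i\ge R_0)$ answers yes exactly when counter $i$ is positive.

Every two-counter machine can thus be translated into a flowchart. Its input affects only the initial heights. We take $h_0=1$ and place each $\log R_i$ in the middle of its interval.

### B.8 Completing the proof

The scores in each round are computable rational numbers. So the problem in i) lies in $\Sigma_1$ and the problem in ii) lies in $\Sigma_2$.

For hardness, let $W_e$ be the $e$-th recursively enumerable set. The set $\{e:W_e\ne\emptyset\}$ is $\Sigma_1$-complete and the set $\{e:W_e\text{ is finite}\}$ is $\Sigma_2$-complete [Soa87]. Two-counter machines with increment, decrement and zero test simulate Turing machines step by step [Min67]. So there is one such machine that, on a computable encoding of $e$, runs forever and executes a marked instruction once for each element of $W_e$.

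Build the network of this machine. Choose a relay that is used exactly once per execution of the marked instruction. We give this relay two additional targets, which no particle watches.

**Part ii).** The first target is an ordinary neuron $v$. Place a post $u$ at distance 10 above its level. The neuron is above $u$ for a bounded period after each firing, and below $u$ at all other times. So $u$ eventually stays above $v$ if and only if $W_e$ is finite.

**Part i).** The second target $v^*$ is a neuron with one change. We set $a_{v^*}=0$, and instead let it watch, with multiplicity $2N$, a post $P$ at distance $\log N+25$ above its level. By (2), this adds only $e^{-25}+o(1)$ to its velocity at rest. So $v^*$ rests and makes its first jump like an ordinary neuron.

If it never fires, then $P$ is always above it, and its score is never 1.

If it fires, the ratio $r=z_{v^*}/z_P$ drops to about $e^{-25}N$. From then on, while $r>1$, the only watched particle above $v^*$ is $P$. Since $\rho_{v^*P}\ge1/r$, equation (1) gives $z'_{v^*}\le z_{v^*}-z_P$. Hence, for $1<r\le N/2$,
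$$r'\le(r-1)(1+1/N)\le r-\tfrac12 .$$
After finitely many rounds $r\le1$. Then $v^*$ has no higher neighbor, and its next score is 1. So $v^*$ enters the limit core if and only if $W_e\ne\emptyset$.

Finally, fix $N$ large enough for all the estimates above. The network is admissible, and only its initial scores depend on $e$. Let $k_0=\max_v(a_v+\sum_uw_{vu})$. For every $k\ge k_0$ and each permitted choice of $t$, Lemma B.1 computes from $e$ a dataset with the required behavior. This proves Theorem 3.1. ∎
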